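# PROBE: The Trade-off between Communication and Sample Complexities in Decentralized Constrained Min-Max Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample and communication complexities are often described as conflicting goals in decentralized learning, yet in the standard dimension-free settings one algorithm is nearly optimal for both. We prove that domain constraints create a real conflict, and we determine its rate. Consider decentralized nonconvex-strongly-concave min-max problems with Lipschitz Hessians, whose constraints and regularizer act on $k$ directions. We propose an algorithm called PROBE (**p**arallel **r**euse **o**f **b**lock-Krylov **e**nvelopes) that finds an $\epsilon$-stationary point with $S$ samples and $R$ rounds along the curve $SR^3=\tilde O(k\epsilon^{-7})$. We show that no deterministic algorithm improves on this curve, up to logarithms, for $\epsilon^{-7/4}\lesssim R\lesssim\min\{k^{1/8}\epsilon^{-7/4},\epsilon^{-2}\}$. This holds even with unlimited local computation and message length. For $k\gtrsim\epsilon^{-2}$ it determines the whole Pareto frontier. For quadratic problems the corresponding law is $SR=\tilde\Theta(k\epsilon^{-2})$. The bounds also match in the condition number, the smoothness constants and the initial gap.

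## 1 Introduction

Fair learning, robust training and multi-agent policy evaluation lead to min-max problems whose data are spread over a network. Often the objective is nonconvex in the outer variable and strongly concave in the inner one (NCX-SCV), and some parameters are confined to a domain. An algorithm for such a problem pays in gradient samples and in communication rounds.

Liu, Zhang, Lu and Liu [1] designed PRECISION for this setting and stated complexities of $O(m\sqrt n\epsilon^{-2})$ samples and $O(\epsilon^{-2})$ rounds, for $m$ agents with $n$ samples each. Two assertions motivate their work: the two costs are fundamentally in conflict, and domain constraints make the problem substantially harder. Neither is proved there.

Existing theory speaks against the first assertion. In decentralized nonconvex finite-sum minimization, a single method is nearly optimal in both costs [2]. In high dimension, polynomially many parallel queries do not reduce the number of rounds needed to reach a stationary point [3].

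We show that the first assertion is true once the Hessian is Lipschitz, and that the constraints are its cause. There are three technical challenges. First, constraints block the negative-curvature steps behind the $\epsilon^{-7/4}$ rate. Second, the constraint set is known to the algorithm, so a lower bound cannot hide it by a rotation. Third, a tight lower bound must charge for the same $k$ directions each time the Hessian changes.

Our main results are as follows.

- **Algorithm.** PROBE learns in parallel how the objective responds to the $k$ constrained directions, and reuses this information until the Hessian drifts. It attains $\tilde O(\epsilon^{-7/4})$ rounds with a dimension-free number of samples. One parameter trades rounds for samples (Theorem 1).
- **Lower bound.** We prove a matching trade-off for all deterministic algorithms, with no span or zero-respecting assumption (Theorem 2).
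- **The conflict.** For bounded $k$, one algorithm is nearly optimal in both costs. If $k$ grows like any power of $1/\epsilon$, no deterministic algorithm is. Optimal communication then requires $\tilde\Omega(k\epsilon^{-7/4})$ samples, although $\tilde O(\min\{k^{1/4}\epsilon^{-7/4},\epsilon^{-2}\})$ samples suffice with more rounds (Corollary 3).

Section 2 gives the model and related work. Section 3 presents the algorithm and the theorems, and Section 4 concludes. The proofs are in the Appendix.

## 2 Preliminaries and related work

### 2.1 Preliminaries of Decentralized Min-Max Optimization

**1) Network Formulation.** The $m$ agents are the nodes of a connected graph of diameter $D$. Agent $i$ holds $F_i=\frac1n\sum_{j=1}^n f_{ij}$, and $F=\frac1m\sum_iF_i$. The problem is

$$\min_x\ Q(x):=\Phi(x)+h(x)+\iota_{\mathcal X}(x),\qquad \Phi(x):=\max_{y\in\mathcal Y}F(x,y).\tag{1}$$

Here $\mathcal X\subseteq\mathbb R^{p_1}$ and $\mathcal Y\subseteq\mathbb R^{p_2}$ are closed and convex, $h$ is closed and convex, and $\iota$ denotes an indicator function. We write $z=(x,y)$, $\psi(z)=h(x)+\iota_{\mathcal X}(x)+\iota_{\mathcal Y}(y)$, and $y^*(x)$ for the maximizer. A point $x$ is *$\epsilon$-stationary* if

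$$\operatorname{dist}\big(0,\nabla\Phi(x)+\partial(h+\iota_{\mathcal X})(x)\big)\le\epsilon .$$

All agents know $\psi$, the graph, the problem constants and the starting point $(x^0,y^0)$. Local computation is free.

**Definition 1 (Sample Complexity).** One sample is an evaluation of $(f_{ij},\nabla f_{ij})$ by agent $i$ at a point of its choice. We denote the total over the network by $S$.

**Definition 2 (Communication Complexity).** In one round, every agent sends a message of any length to its neighbors. Between rounds it may take samples adaptively. We denote the number of rounds by $R$.

An algorithm *achieves* $(S,R)$ if, in every dimension and on every admissible instance, it stays within these budgets and some agent outputs an $\epsilon$-stationary point.

**2) Motivating Application Examples.** Constraints often involve far fewer directions than the model has parameters.

- In the fair learning example of [1], bounding the inner variable constrains one direction per class.
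- Bounds or an $\ell_1$ penalty on one layer of a network involve only that layer.
- A polyhedron with $k$ inequalities involves at most $k$ directions, in any dimension.

### 2.2 Related Work

**1) Centralized Optimization.** With Lipschitz gradients only, NCX-SCV problems have deterministic complexity $\tilde\Theta(\sqrt\kappa\epsilon^{-2})$, where $\kappa$ is the condition number [4, 5]. See [6] for finite sums. With Lipschitz Hessians and no constraints, the optimal exponent for minimization is $7/4$ [7, 8, 9]; the deterministic lower bound is due to Zhou, as described in [9].

Under bound constraints, Xie and Wright [10] obtain this exponent for a scaled notion of stationarity. The preprint [11] establishes an $\epsilon^{-2}$ barrier for constrained problems despite higher-order smoothness. These works do not trade samples against rounds.

PROBE uses several known ideas: alternating linear solves with negative-curvature steps [7, 10], reusing an old Hessian [12], and working with the Moreau envelope. For unconstrained problems, [13] shows that this envelope has an $O(\rho\kappa^{3/2})$-Lipschitz Hessian. With constraints it need not be twice differentiable.

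**2) Decentralized Min-Max Optimization.** GT-GDA [14], PRECISION [1] and DREAM [15] use order $\epsilon^{-2}$ samples and rounds, assuming only Lipschitz gradients. Our lower bound splits a chain between two distant groups of agents, as in [16, 17]. It also uses resisting oracles [18], and flat switches and radial truncation as in [9]. To our knowledge, the adaptive channel in Appendix C and the resulting trade-off are new.

*Table 1: Dependence on $\epsilon$ and $k$, omitting logarithms. See Corollary 3 for the ranges of $R$.*

| Result | Hessian | Samples | Rounds |
|---|---|---|---|
| [1, 14, 15] | bounded | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| **PROBE and lower bound** | Lipschitz | $k\epsilon^{-7}/R^3$ | $R\ge\epsilon^{-7/4}$ |
| **PROBE and lower bound** | constant | $k\epsilon^{-2}/R$ | $R\ge\epsilon^{-1}$ |

## 3 Solution Approach

### 3.1 The PROBE Algorithm

The constants $L,\mu,\kappa,\omega$ and the space $N$ of constrained directions are defined in Section 3.2. We rescale the objective so that $L=1$.

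All agents keep identical states. They evaluate $\nabla F$ at a batch of points by summing over a breadth-first tree. This costs at most $2D$ rounds per batch and $mn$ samples per point.

PROBE minimizes the envelope

$$M(c)=\min_x\{Q(x)+\tfrac32\|x-c\|^2\}.$$

Let $z(c)=(x(c),y(c))$ be the associated saddle point, so that $\nabla M(c)=3(c-x(c))$. Put

$$\Sigma=\operatorname{diag}(I,-I),\qquad H(z)=\nabla^2F(z)+\operatorname{diag}(3I,0),\qquad |z|^2=\|x\|^2+\mu\|y\|^2 .$$

Given a parameter $\theta$, set $r=\epsilon/(24\theta)$, $\delta=\theta/200$, a depth $d=\Theta(\theta^{-1/2}\log(1/\theta))$ and a period $q=\Theta(\theta^2/\omega)$. Start with $c=x^0$ and a point $\tilde z=(\tilde x,\tilde y)$ with $|\tilde z-z(c)|\le r$. Each iteration has four steps.

- *Step 1 (Lazy Inverse).* Every $q$ iterations, set the anchor $z_a=\tilde z$. Let $G$ be the polynomial approximation of $H(z_a)^{-1}$ in Lemma 1, and let $A=3I-9G_{xx}$. Both are applied through gradient differences.

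- *Step 2 (Probing the Constraints).* Whenever the anchor changes, compute $GN$. Then apply $A$ successively $d+1$ times to a basis of $(GN)_x$, treating all basis vectors in the same batches.

- *Step 3 (Local Model).* Compute $b=\nabla F(\tilde z)+3(\tilde x-c,0)$ and set
$$U=(GN)_x+\operatorname{span}\{c-\tilde x,(Gb)_x\},\qquad V_j=U+AU+\dots+A^jU .$$
Two more sequences of products determine $A$ on $V_d$. Define $\hat z(u)=(\hat x(u),\hat y(u))$ by
$$\hat z=\tilde z+G\big(3(u,0)-b-\Sigma\nu\big),\qquad \nu\in\partial\psi(\hat z).\tag{2}$$
Define the model $\phi$ by $\phi(0)=0$ and $\nabla\phi(u)=3(c+u-\hat x(u))$.

- *Step 4 (Local Update).* Without communication, find $u\in V_d$ with $\|u\|\le r$ such that
$$\phi(u)\le-\theta r^2/4\qquad\text{or}\qquad\|\nabla\phi(u)\|\le11\theta r.\tag{3}$$
Set $\tilde z\leftarrow\hat z(u)$ and $c\leftarrow c+u$. In the second case, refine $\tilde z$ as in Appendix B.2 and stop.

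### 3.2 Theoretical Results

**Assumption 1 (Global Objective).** (a) $Q(x^0)-\inf Q\le\Delta$ and $\|y^0-y^*(x^0)\|\le\Delta_y$. (b) Every $F_i(x,\cdot)$ is $\mu$-strongly concave on $\mathbb R^{p_2}$.

**Assumption 2 (Smoothness of Local Objectives).** On the whole space, $\|\nabla^2f_{ij}\|\le L$ and $\nabla^2f_{ij}$ is $\rho$-Lipschitz. The quadratic case $\rho=0$ is allowed.

**Assumption 3 (Constraint Rank).** There is a subspace $N=N_x\times N_y$ of dimension at most $k$ such that $\psi(z)$ depends only on the orthogonal projection of $z$ onto $N$.

Define

$$\kappa=\frac L\mu,\qquad K=\frac{L\Delta}{\epsilon^2},\qquad \omega=\frac{\kappa^{3/2}\rho\epsilon}{L^2},\qquad \theta_0=\max\Big\{\frac1K,\sqrt\omega\Big\},$$

and the curve

$$R_\theta=D\sqrt{\kappa\theta}\,K,\qquad S_\theta=\sqrt{\frac\kappa\theta}\Big[\theta K+k\Big(1+\frac{\omega K}\theta\Big)\Big].\tag{4}$$

Below, $C_0$ is a large and $c_0$ a small absolute constant. The notation $\tilde O$ hides powers of $\log(2+\kappa+K+k+L\Delta_y/\epsilon)$.

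**Theorem 1 (Convergence of PROBE).** *Let Assumptions 1–3 hold, and let $C_0\theta_0\le\theta\le1/C_0$. On every connected graph, PROBE uses $\tilde O(mnS_\theta)$ samples and $\tilde O(R_\theta)$ rounds. All agents output the same pair $(x,y)$, where $x$ is $\epsilon$-stationary and $\|y-y^*(x)\|\le\epsilon/L$.*

**Theorem 2 (Matching Lower Bound).** *Let the graph be a path with $m\ge2$ agents. Let $\kappa\ge40$ and $\theta_0\le C_0^{-2}$. Suppose that a deterministic algorithm achieves $(S,R)$ under Assumptions 1–3. Then:*

*(a) $\min\{R,DS\}\ge c_0R_{\theta_0}$.*

*(b) For every $\theta\in[C_0\theta_0,1/C_0]$ with $\min\{\theta K,\theta^2/\omega\}\le c_0\sqrt k$,*

$$\min\{R,DS\}\ge c_0R_\theta\qquad\text{or}\qquad S\ge\frac{c_0S_\theta}{\log^2(4k)} .$$

*The hard instances have $h=0$, $\mathcal Y=\mathbb R^{p_2}$ and a polyhedral $\mathcal X$.*

**Remark 1.** The inexact proximal point method [4, 5], run with tree summation, uses $\tilde O(mn\sqrt\kappa K)$ samples and $\tilde O(D\sqrt\kappa K)$ rounds for every $k$ and $\rho$. We call it the baseline. Its exponents in $\epsilon$ are those of PRECISION.

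**Corollary 3.** *Fix $L,\mu,\rho,\Delta,\Delta_y,n$ and a path, with $\kappa\ge40$. For deterministic algorithms, the following hold up to logarithmic factors in $S$ and $R$.*

1. *If $\rho>0$, the optimal number of rounds is $\epsilon^{-7/4}$. For $\epsilon^{-7/4}\lesssim R\lesssim\min\{k^{1/8}\epsilon^{-7/4},\epsilon^{-2}\}$, the optimal number of samples is $k\epsilon^{-7}/R^3$.*
2. *If $\rho=0$, the optimal number of rounds is $\epsilon^{-1}$. For $\epsilon^{-1}\lesssim R\lesssim\min\{k^{1/4}\epsilon^{-1},\epsilon^{-2}\}$, the optimal number of samples is $k\epsilon^{-2}/R$.*
3. *For bounded $k$, PROBE is optimal in both costs. If $k\ge\epsilon^{-a}$ for a fixed $a>0$, no algorithm is.*

*Proof.* For the first two claims, eliminate $\theta$ from (4). For bounded $k$, take $\theta=C_0\theta_0$ and use Theorem 2(a).

Let $k\ge\epsilon^{-a}$ and $\rho>0$. By the first claim, round-optimality requires $k\epsilon^{-7/4}$ samples. However, PROBE with $\theta\asymp\sqrt{k\omega}$, or else the baseline, needs only $\min\{k^{1/4}\epsilon^{-7/4},\epsilon^{-2}\}$. For $\rho=0$ the two quantities are $k/\epsilon$ and $\min\{\sqrt k/\epsilon,\epsilon^{-2}\}$, using $\theta\asymp k/K$. ∎

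**Remark 2.** For $\rho>0$ and $k\gtrsim\epsilon^{-2}$, the curve and the baseline form the whole frontier, and the frontier has a jump. The baseline uses order $\epsilon^{-2}$ of both resources. Reducing the rounds to a small constant times $\epsilon^{-2}$ raises the number of samples to $\tilde\Omega(k/\epsilon)$.

**Remark 3 (Limitations).** The sample bounds differ by the factor $mn$. Theorem 2 does not cover randomized methods such as PRECISION, and for smaller $k$ it does not reach the sample-optimal end of the curve. PROBE sends $O(k+1)$ vectors per message. If only one vector is allowed, pipelining gives $\tilde O(R_\theta+S_\theta)$ rounds.

## 4 Conclusion

Domain constraints force a choice between samples and communication in decentralized min-max learning. For each stretch over which the Hessian is stable, an algorithm must either pass the active constraints one after another or learn the response of the objective to a substantial share of the $k$ directions. The curve (4) gives the price of this choice. The frontier for randomized algorithms and its dependence on $m$ and $n$ remain open.

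## A Proof Sketch of Main Results

The gradient of the model $\phi$ is linear up to a term in the small space $U$. One block Krylov space therefore supports any number of changes of the active constraints.

The hard instance is a sequence of blocks. In each block, about $t$ of the $k$ constrained coordinates must be switched on in a hidden order. They are read through a $k$-dimensional channel, which the adversary extends after every query. Each extension weakens one direction by a factor of about $1-1/\Lambda$, where $\Lambda\asymp\sqrt{\kappa/\theta}$. Consequently, a block costs either about $Dt\Lambda$ rounds or about $k\Lambda/\log^2k$ samples.

Throughout, $C$ denotes an absolute constant that may change between occurrences.

## B Proof of Theorem 1

### B.1 Important Lemmas

**Lemma 1 (Approximate Inverse).** *For each anchor there is a symmetric $G$ with $\|G^{-1}-H(z_a)\|\le2\delta\mu/3$. It can be applied to a batch of vectors using $\tilde O(\sqrt\kappa)$ batches of gradients of the same size.*

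*Proof.* We first remove the finite-difference error. Orthonormalize the vectors whose products with $H(z_a)$ are requested, in the order of the requests, obtaining $v_1,v_2,\dots$. A gradient difference gives $H(z_a)v_i+e_i$, with $\|e_i\|$ as small as we wish. Overwrite its components along $v_j$, $j<i$, by the values that symmetry dictates from the earlier answers.

The resulting products are exact for a symmetric matrix $H$ with $\|H-H(z_a)\|_F^2\le2\sum_i\|e_i\|^2$. The number of requests is bounded in advance, so we can ensure $\|H-H(z_a)\|\le\delta\mu/3$.

Now $H_{xx}\succeq\frac32I$, $H_{yy}\preceq-\frac\mu2I$ and $\|H\|\le5$. By interlacing, the spectrum of $H$ lies in $[-5,-\frac\mu2]\cup[\frac32,5]$. The spectrum of $H(H-I)$ therefore lies in $[\frac\mu2,30]$. Chebyshev approximation gives a polynomial $P$ of degree $\tilde O(\sqrt\kappa)$ with $|sP(s)-1|\le\delta\mu/30$ on this interval. Take $G=(H-I)P(H(H-I))$. Then $\|G^{-1}-H\|\le\delta\mu/3$. ∎

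**Lemma 2 (Model Error).** *Suppose that $|\tilde z-z(c)|\le r$, and that $\|G^{-1}-H(z)\|\le\delta\mu$ whenever $|z-\tilde z|\le4r$. Then $\hat z$ and $\phi$ are well defined and $\nabla\phi$ is Lipschitz. For $\|u\|\le r$,*

$$|\hat z(u)-z(c+u)|\le8\delta r,\qquad\|\nabla\phi(u)-\nabla M(c+u)\|\le\theta r/8 .$$

*Proof.* The point $z(c)$ solves

$$0\in\Sigma\nabla F(z)+3(x-c,0)+\partial\psi(z).$$

This operator is $1$-strongly monotone in $|\cdot|$. Hence $|z(c+u)-z(c)|\le3\|u\|$, and so $|z(c+u)-\tilde z|\le4r$.

Equation (2) is equivalent to

$$0\in\Sigma\big[b+G^{-1}(z-\tilde z)\big]-3(u,0)+\partial\psi(z).\tag{5}$$

This operator is $\frac12$-strongly monotone, so its zero is unique and Lipschitz in $u$. It is the saddle point over $\mathcal X\times\mathcal Y$ of

$$h(x)+\langle b,z-\tilde z\rangle+\tfrac12\langle z-\tilde z,G^{-1}(z-\tilde z)\rangle-3\langle u,x-c\rangle+\tfrac32\|u\|^2 .$$

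The saddle value has gradient $3(c+u-\hat x(u))$, so it equals $\phi$ up to a constant.

The point $z(c+u)$ satisfies (5) with a residual of norm at most $\delta\mu\|z(c+u)-\tilde z\|\le4\delta\sqrt\mu\,r$. Strong monotonicity gives the first bound. The second follows from $24\delta\le\theta/8$. ∎

**Lemma 3 (Local Update).** *Under the hypotheses of Lemma 2, Step 4 can be completed without further samples or communication.*

*Proof.* Every subgradient of $\psi$ lies in $N$, and $\Sigma N=N$. By Assumption 3, the inclusion for $\nu$ in (2) involves only the projection of $\hat z$ onto $N$. Since $G$ is symmetric, this projection is determined by $GN$. Thus every agent can compute $\nu$, and $\nu$ depends on $u$ only through $\Pi_Uu$. Substituting (2) gives

$$\nabla\phi(u)-Au\in U,\tag{6}$$

and this difference depends only on $\Pi_Uu$. The Schur complement formula gives $0\preceq G_{xx}\preceq\frac23I$, so $\|A\|\le3$.

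Let $A'$ be the compression of $A$ to $V'=V_d\cap U^\perp$. Suppose that some unit vector $e\in V'$ has $\langle e,Ae\rangle\le-\theta/2$. Then (6) gives $\phi(re)\le-\theta r^2/4$.

Otherwise $A'\succeq-\frac\theta2I$. Run projected gradient descent from $0$ on $\phi_\theta=\phi+\frac\theta2\|\cdot\|^2$, over the ball of radius $r$ in $V_d$. After finitely many steps, either $\|u\|=r$ or $\|\Pi_{V_d}\nabla\phi_\theta(u)\|\le\theta^2r$. In the first event, $\phi(u)\le-\theta r^2/2$.

In the second event, project (6) onto $V'$ to obtain

$$\big\|\Pi_{V'}u+(A'+\theta I)^{-1}\Pi_{V'}A\Pi_Uu\big\|\le2\theta r .$$

Choose $d$ so that a polynomial of degree $d-2$ approximates $1/s$ on $[\theta/2,4]$ within $\theta/3$. The vector $\Pi_{V'}A\Pi_Uu$ lies in $V_1$ and has norm at most $3r$. Moreover, $A'$ maps $V_j\cap U^\perp$ into $V_{j+1}\cap U^\perp$ for $j<d$. Therefore $\operatorname{dist}(u,V_{d-1})\le3\theta r$.

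Since $AV_{d-1}\subseteq V_d$, the component of $\nabla\phi(u)$ outside $V_d$ has norm at most $9\theta r$. The component inside has norm at most $\theta^2r+\theta r$. This proves (3). ∎

### B.2 Completing the Proof

We use a standard solver for $z(c)$. The dual of the problem defining $M(c)$ is $\mu$-strongly concave with a $2$-Lipschitz gradient. That gradient is computed by proximal gradient descent in $x$, which converges linearly at an absolute rate. Inexact accelerated gradient ascent [19] thus reduces the distance to $z(c)$ by a factor $B\ge2$ using $O(\sqrt\kappa\log^2(\kappa B))$ gradients; see also [4]. This provides the initial $\tilde z$.

Lemma 2 preserves the invariant $|\tilde z-z(c)|\le r$, and each iteration moves $\tilde z$ by at most $5r$ in $|\cdot|$. All points needed during one period are therefore within Euclidean distance $5qr\sqrt\kappa$ of the anchor. Let $q$ be the largest integer with

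$$5\rho qr\sqrt\kappa\le\delta\mu/3,$$

and let $q=\infty$ if $\rho=0$. Since $\theta\ge C_0\sqrt\omega$, we have $q\ge1$ and $q\asymp\theta^2/\omega$. By Lemma 1 and induction, Lemmas 2 and 3 apply in every iteration.

Each nonfinal iteration decreases $M$ by at least $\theta r^2/4-\theta r^2/8$. Since $M(x^0)-\inf M\le\Delta$, there are $O(\theta K)$ iterations and $O(1+\omega K/\theta)$ anchors. An iteration needs $\tilde O(\sqrt{\kappa/\theta})$ batches of constant size. An anchor needs as many batches of size at most $k$. These counts give (4).

At termination, $\|\nabla M(c)\|\le12\theta r=\epsilon/2$. Use the solver to find $z'=(x',y')$ with $\|z'-z(c)\|\le\tau$, and set

$$x^+=\operatorname{prox}_{h+\iota_{\mathcal X}}\big(x'-\nabla_xF(z')-3(x'-c)\big).$$

This formula returns $x(c)$ when $z'=z(c)$, so $\|x^+-x(c)\|\le C\tau$. The maps $y^*$ and $\nabla\Phi$ are $O(\kappa)$-Lipschitz. The optimality condition of the proximal step therefore shows that $x^+$ is $(\epsilon/2+C\kappa\tau)$-stationary. Also $\|y'-y^*(x^+)\|\le C\kappa\tau$. Taking $\tau=\epsilon/(2C\kappa)$ completes the proof. ∎

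## C Proof of Theorem 2

Fix $\beta=10^{-2}$, $\lambda=\beta/6$, $\gamma=\eta=10^{-4}$ and a sufficiently small absolute constant $\epsilon_0$. The construction has three parameters: a sufficiently small $\theta$, a power of two $t$, and a number of blocks $B$. Let $\Lambda$ be the least odd integer with $\Lambda\ge\sqrt{\kappa/\theta}$, and put $\vartheta=\sqrt{1-1/\Lambda}$.

Before rescaling, the only constraint is

$$u\in[0,1]^k,\qquad\sum_eu_e\le4t.$$

Put $\bar u=(1,u)$, so that $\|\bar u\|^2\le5t$ on this set. All other variables are coordinates along orthonormal directions, which are chosen in C.4.

### C.1 Channels and Blocks

A *node* is a free coordinate of $x$. The *value* of a *heavy* node is the coordinate itself. The value of a *light* node is $\sqrt\Lambda$ times the coordinate.

A *channel* carries a vector $P$ of linear functionals of $x$. A *step* in a unit direction $f$ creates a node with value $w$, defines an *innovation* $\xi$, and updates $P$:

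$$\xi=\sqrt\Lambda\,(w-\vartheta\langle f,P\rangle),\qquad P\leftarrow P+(w-\langle f,P\rangle)f.\tag{7}$$

Equivalently,

$$P\leftarrow\big(I-(1-\vartheta)ff^\top\big)P+f\xi/\sqrt\Lambda.\tag{8}$$

A *line* is a scalar channel with $\Lambda$ steps, in which only the last node is heavy. A *block* has the following parts.

- It has heavy nodes $\zeta=(\zeta_0,\dots,\zeta_k)$, each of which is its own innovation. The root *gate* is $V_0=\zeta_0$.
- It has a $k$-dimensional channel, the *bundle*, started at $(\zeta_1,\dots,\zeta_k)$. A *defensive step* of the bundle creates a light node. A *gate step* creates a heavy node $V_j$.
- Its gates form a rooted tree. A path of at most $t$ further gates leads from $V_0$ to the root of a complete binary tree with $t$ leaves. Thus there are fewer than $3t$ gate steps. Let $\mathcal L$ be the set of leaves.
- For each $j\ge1$, a line leads from the parent of $V_j$ to a node $U_j$. An output line leads from $t^{-1/2}\sum_{j\in\mathcal L}V_j$ to a node $Z$.

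The map from the nodes of a block to its vector of innovations $\xi$ is triangular and invertible. We identify linear functionals with vectors in $\xi$-space and take their inner products there.

By (8), the $k$ components of the bundle are always orthonormal. The end of a line equals $\chi$ times its input plus $\chi'W$, where

$$\chi=\vartheta^\Lambda\in[0.5,0.61],\qquad\chi'=\sqrt{1-\chi^2}.$$

The functionals $W$ of the different lines are orthonormal, and they are orthogonal to all $\zeta_e$ and $V_j$.

Define $a_j\in\mathbb R^k$ by $a_j(e)=\langle V_j,\zeta_e\rangle$, and put

$$\eta'=\eta/8,\qquad\tau=\frac{\eta'^2}{4\log(4k)},\qquad S_0=\lceil k\Lambda\tau^2/16\rceil .$$

**Lemma 4 (Gate Selection).** *Let $t\le c_1\sqrt k$ for a small absolute constant $c_1$. Suppose that a block has at most $S_0$ defensive steps. Suppose also that these steps and the shape of the tree depend deterministically on earlier choices.*

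*Then the gate steps can be chosen so that the $V_j$ are orthonormal and there are distinct indices $\pi(j)\in[k]$ with the following properties. The matrix $E$ with columns $a_j-\mathbf e_{\pi(j)}$, $j\ge1$, satisfies:*

1. *every row has $\ell_1$ norm at most $\eta$;*
2. *every column, restricted to the rows $\pi(1),\pi(2),\dots$, has $\ell_1$ norm at most $\eta$;*
3. *$\|E\|\le\eta$.*

*Proof.* Just before gate $j$, let $T$ be the matrix with entries $\langle P_e,\zeta_{e'}\rangle$. By (8), $T$ is a contraction, and each step changes it by at most $1/\Lambda$ in nuclear norm.

Let $\Pi$ be the orthogonal projection onto the complement of the vectors $(\langle P_e,V_i\rangle)_e$ and $T\mathbf e_{\pi(i)}$, for $1\le i<j$. Put $Y=T^\top\Pi-I$. Then $\|Y\|\le2$ and

$$\|Y\|_F^2\le2\|Y\|_*\le2\big((S_0+3t)/\Lambda+6t\big).$$

For small $c_1$, at least $k/2$ unused indices $e$ therefore satisfy $\|Y\mathbf e_e\|\le\tau$. Choose $\pi(j)$ uniformly among them, and use the direction $f=\Pi\mathbf e_{\pi(j)}/\|\Pi\mathbf e_{\pi(j)}\|$.

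Then $V_j$ has norm one and is orthogonal to the earlier gates. With $d_j=Y\mathbf e_{\pi(j)}$,

$$a_j=r_j(\mathbf e_{\pi(j)}+d_j),\qquad\vartheta\le r_j\le(1-\tau)^{-1},\qquad d_j(\pi(i))=0\quad(i<j).$$

In particular, $|r_j-1|\le\eta'$. For any vector $g$ determined before this choice,

$$\mathbb E\langle g,d_j\rangle^2\le8\|g\|^2/k,\qquad\mathbb E\,g(\pi(j))^2\le2\|g\|^2/k.\tag{9}$$

Consider the sums $\sum_j|d_j(e)|$ for fixed $e$, and $\sum_{i>j}|d_j(\pi(i))|$ for fixed $j$. Their increments lie in $[0,\tau]$. By (9), the conditional means in each sum add up to at most $3t\sqrt{8/k}\le\eta'/4$.

Using $e^s\le1+2s$ on $[0,1]$, each sum exceeds $\eta'$ with probability at most $e^{-\eta'/(2\tau)}\le(4k)^{-2}$. So all the sums are at most $\eta'$ with probability at least $3/4$.

Also by (9),

$$\mathbb E\sum_{i\ne j}\langle d_i,d_j\rangle^2\le72t^2\tau^2/k\le\tau^2/4.$$

With probability at least $3/4$, the Gram matrix of the $d_j$ thus has norm at most $\tau^2+\tau\le\eta'^2$. Fix an outcome in both events. The three bounds follow. ∎

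**Lemma 5 (Conditioning).** *If the gates are orthonormal, the coordinates $x_{\rm bl}$ of a block satisfy $\|x_{\rm bl}\|/C\le\|\xi\|\le C\Lambda\|x_{\rm bl}\|$.*

*Proof.* Consider a channel started at $P^0$, and write $o=\langle f,P\rangle$ at each step. The step changes $\|P\|^2$ by $w^2-o^2$. Hence

$$\sum o^2\le\|P^0\|^2+\sum w^2.$$

Together with (7), this gives $\sum\xi^2\le2\Lambda(\|P^0\|^2+2\sum w^2)$. Conversely,

$$w^2=(\vartheta o+\xi/\sqrt\Lambda)^2\le\big(1-\tfrac1{2\Lambda}\big)o^2+3\xi^2,$$

so $\Lambda^{-1}\sum w^2\le2\|P^0\|^2+6\sum\xi^2$.

Sum these bounds over the bundle and the lines. The squared inputs of the lines add up to at most $3\sum_jV_j^2$. This proves the upper bound and controls the light nodes. Orthonormality controls the heavy nodes. ∎

### C.2 The Hard Function

Block $b$ has an additional free coordinate $s_b$, its *clock*. Put $\sigma_b=s_b/t$. We need three smooth maps whose first three derivatives are bounded.

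- Let $\varphi$ equal $0$ on $(-\infty,1]$ and $\pi/2$ on $[2,\infty)$. With $\varphi(\sigma_0):=\pi/2$, define the switches
$$\alpha_b=\sin^2\varphi(\sigma_{b-1})\prod_{b'=b}^B\cos^2\varphi(\sigma_{b'}).$$
- Let $\Gamma(0)=\Gamma'(0)=0$ and $0\le\Gamma'\le1$. Require $\Gamma'=1$ on $(-\infty,-1]\cup[1,2]$ and $\Gamma'=0$ on $[3,\infty)$.
- Let $[v]=t\,\varrho(v/t)$. Here $\varrho$ is a bounded, $1$-Lipschitz radial map that is the identity on the ball of radius $5$.

For a large absolute constant $C_\Gamma$, define

$$\mathcal N(u,s,\zeta)=\sum_b\alpha_b\Big(\tfrac12\|[\bar u]\|^2-\langle[\zeta^b],[\bar u]\rangle\Big)-C_\Gamma t\sum_b\Gamma(\sigma_b),$$

$$\hat Q=\lambda\sum_eu_e+\mathcal N+\sum_b\Big(\tfrac12\|\xi^b\|^2-\beta\sum_{j\ge1}U^b_jV^b_j-\gamma\sigma_b\sqrt t\,Z^b+\tfrac\gamma8t\sigma_b^2\Big).\tag{10}$$

The *quadratic version* has $B=1$ and $\mathcal N=\frac12\|\bar u\|^2-\langle\zeta,\bar u\rangle$. From now on, every block satisfies the conclusions of Lemma 4.

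**Lemma 6 (Regularity).** *$\nabla\mathcal N$ is $C$-Lipschitz and $\nabla^2\mathcal N$ is $(C/t)$-Lipschitz. On the feasible set, $\hat Q(0)-\inf\hat Q\le CtB$.*

*Proof.* View $\alpha$ as a function of complex angles $\varphi_b$. Then

$$\sum_b|\alpha_b|\le\prod_b\big(|\cos\varphi_b|^2+|\sin\varphi_b|^2\big)\le\exp\big(2\|\operatorname{Im}\varphi\|^2\big).$$

By Cauchy's estimates and the chain rule, the first three derivatives of $\sigma\mapsto\alpha$ are bounded from $\ell_2$ to $\ell_1$, uniformly in $B$. Thus $\mathcal N$ is $t^2$ times a function of the variables divided by $t$, and that function has bounded second and third derivatives. This proves the first claim.

Within a block, $\sum_jV_j^2\le\|\xi\|^2$, $\sum_jU_j^2\le2\|\xi\|^2$ and $|Z|\le\|\xi\|$. Also,

$$\gamma|\sigma|\sqrt t\,\|\xi\|\le\tfrac\gamma8t\sigma^2+2\gamma\|\xi\|^2.$$

Each block therefore contributes at least $\frac14\|\xi\|^2-\sqrt{5t}\,\|\xi\|-3C_\Gamma t\ge-Ct$. Finally, $\hat Q(0)=\frac12$. ∎

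**Lemma 7 (No Early Stationary Point).** *No feasible point with $|\sigma_B|<1$ is $\epsilon_0$-stationary for $\hat Q$.*

*Proof.* Suppose that such a point exists. We write $O(\epsilon_0)$ for a quantity of Euclidean norm at most $C\epsilon_0$. By Lemma 5, the gradient with respect to each $\xi^b$ is $O(\epsilon_0)$.

*Step 1: one block is switched on.* The equation for $\xi^b$ gives

$$(1-3\beta)\|\xi^b\|\le\gamma|\sigma_b|\sqrt t+\sqrt{5t}+C\epsilon_0.$$

Hence $\|\xi^b\|\le(2\gamma|\sigma_b|+3)\sqrt t$. Furthermore,

$$\frac{\partial\hat Q}{\partial s_b}=\frac\gamma4\sigma_b-\frac{\gamma Z^b}{\sqrt t}-C_\Gamma\Gamma'(\sigma_b)+\text{(switch term)}.\tag{11}$$

The switch term comes from differentiating $\alpha$ and vanishes unless $\sigma_b\in[1,2]$.

Equation (11) excludes $\sigma_b\le-1$ and $\sigma_b\ge13$. Thus $\|\xi^b\|\le4\sqrt t$ for all $b$, and every truncation acts as the identity. The switch term is now bounded by an absolute constant independent of $C_\Gamma$. For large $C_\Gamma$, equation (11) also excludes $\sigma_b\in[1,2]$.

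Let $b$ be the smallest index such that $\sigma_{b'}<1$ for all $b'\ge b$. Then $|\sigma_b|<1$, $\alpha_b=1$, and all other switches vanish. In the quadratic version this holds with $b=1$ by definition. We drop the index $b$.

*Step 2: eliminate the free variables.* Let $v_0=1$ and $v_j=\langle a_j,u\rangle$. Let $W_j$ belong to the line ending at $U_j$, with $W_0=0$, and let $W_Z$ belong to the output line. Define the numbers

$$g_j=\beta\chi\sum_{i\sim j}V_i+\beta\chi'W_j+\gamma\chi\sigma\mathbf 1_{\mathcal L}(j),$$

where $\sim$ denotes adjacency in the tree. Take inner products of the equation for $\xi$ with the orthonormal families $(V_j)$, $(W_j)$, $W_Z$ and $(\zeta_e)$. Up to errors $O(\epsilon_0)$, this gives

$$V=v+g,\qquad W_j=\beta\chi'V_j\ \ (j\ge1),\qquad W_Z=\gamma\chi'\sigma\sqrt t,\qquad(\zeta_e)_{e\ge1}=u+\sum_{j\ge1}g_ja_j .$$

Let $J=\beta\chi\,\mathrm{Adj}+\beta^2\chi'^2\operatorname{diag}(0,1,\dots,1)$, where $\mathrm{Adj}$ is the adjacency matrix of the tree. This matrix is symmetric and entrywise nonnegative, with row sums at most $2\beta$. We obtain

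$$g=(I-J)^{-1}(Jv+\gamma\chi\sigma\mathbf 1_{\mathcal L})+O(\epsilon_0),\qquad\nabla_u\hat Q=\lambda\mathbf 1-\sum_{j\ge1}g_ja_j+O(\epsilon_0).\tag{12}$$

*Step 3: unused coordinates vanish.* Let $I_+$ be the set of indices $e$ outside the range of $\pi$ with $u_e>0$. Compute $g'$ from the main term of (12) after setting these coordinates to zero. By Lemma 4(2) and 4(3),

$$\|g'\|_\infty\le1,\qquad\|g-g'\|\le\eta\sqrt{|I_+|}+C\epsilon_0.$$

Every normal vector to the feasible set is nonnegative on $I_+$. Stationarity, (12), and Lemma 4(1) and 4(3) therefore give

$$(\lambda-\eta)\sqrt{|I_+|}\le\eta^2\sqrt{|I_+|}+C\epsilon_0.$$

So $I_+$ is empty. Consequently $\sum_eu_e<4t$, $\|g\|_\infty\le1$, and $|v_j-u_{\pi(j)}|\le\eta$ for $j\ge1$.

*Step 4: every gate is on.* Suppose that the parent $i$ of gate $j$ has $v_i\ge1-\eta$. This holds when $i$ is the root. The matrix $(I-J)^{-1}J$ dominates $J$ entrywise and has row sums at most $4\beta$. Since $v\ge-\eta\mathbf 1$,

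$$g_j\ge\beta\chi-4\beta\eta-2\gamma-C\epsilon_0\ge\beta/3 .$$

By (12) and Lemma 4(1),

$$\partial\hat Q/\partial u_{\pi(j)}\le\lambda-\beta/3+\eta+C\epsilon_0<-\epsilon_0.$$

The sum constraint is inactive, so $u_{\pi(j)}=1$ and $v_j\ge1-\eta$.

By induction, every leaf has $V_j\ge0.9$. Hence $Z/\sqrt t\ge0.45-\gamma-C\epsilon_0$. Now (11) gives $\partial\hat Q/\partial s\le-\gamma/10<-\epsilon_0$, a contradiction. ∎

### C.3 Realization as a Decentralized Min-Max Problem

Put $\ell=\Lambda^2/\kappa\asymp1/\theta$, $\hat L=C_1\ell$ and $\hat\mu=\hat L/\kappa$, where $C_1$ is a large absolute constant. Give every agent the term $-\frac{\hat\mu}2\|y\|^2$. Replace each innovation term $\frac12\xi^2$ in (10) by $\sqrt{\hat\mu}\,y_\xi\xi$, where $y_\xi$ is a new dual coordinate.

In the nonquadratic version, we also move $\mathcal N$ to the dual side. Write $o=(u,s,\zeta)$ and

$$\mathcal N_\ell(o')=\min_o\{\mathcal N(o)+\tfrac\ell2\|o-o'\|^2\}.$$

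Replace $\mathcal N(o)$ by

$$\mathcal N_\ell(\nu y')-\tfrac\ell2\|\nu y'-o\|^2+\tfrac{\hat\mu}2\|y'\|^2,\qquad\nu^2=2\hat\mu/\ell=2C_1/\kappa,\tag{13}$$

where $y'$ is a vector of new dual coordinates.

Since $\theta$ is small, $\ell$ is at least four times the Lipschitz constant of $\nabla\mathcal N$. The first two terms of (13) then have maximum $\mathcal N(o)$, attained at $\nu y'=o+\nabla\mathcal N(o)/\ell$. Moreover,

$$\nabla^2\mathcal N_\ell=\nabla^2\mathcal N\,(I+\nabla^2\mathcal N/\ell)^{-1},$$

with the right side evaluated at the proximal point. Hence (13) is concave in $y'$. Its Hessian has norm at most $2\ell+6\hat\mu$ and is $(C\kappa^{-3/2}/t)$-Lipschitz.

Let the *left* and *right* groups be the first and last $\lceil m/3\rceil$ agents of the path. Their distance is $D'\ge D/3$. The right group owns the odd-numbered steps of every line, including the first and last steps. The left group owns all other terms. Each member of a group receives that group's terms multiplied by $m/\lceil m/3\rceil\le3$. Set $f_{ij}=F_i$.

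Maximizing the average over $y$ gives exactly $\hat Q$. Each $F_i$ is $\hat\mu$-strongly concave in $y$. By Lemma 5, its Hessian has norm at most $C\sqrt{C_1}\,\ell+19\hat\mu$. This is at most $\hat L$, because $\kappa\ge40$ and $C_1$ is large.

Finally, put $a=\epsilon\hat L/(\epsilon_0L)$. Replace $F_i(z)$ by $(\epsilon a/\epsilon_0)F_i(z/a)$, and scale the constraint set by $a$. This turns $\epsilon_0$-stationarity into $\epsilon$-stationarity. Start at $x^0=0$ and $y^0=y^*(0)$. By Lemma 6, Assumptions 1–3 hold provided that

$$tB\le c_2\theta K,\qquad\text{and, in the nonquadratic version,}\qquad t\ge C_2\theta^2/\omega,\tag{14}$$

for absolute constants $c_2$ and $C_2\ge1$.

### C.4 The Adversary

**Turns.** Agents outside the two groups have known objectives. A query made by one group after $i$ rounds can depend on the other group's answers only up to round $i-D'$.

We may therefore simulate the algorithm in *turns*. Turn $j$ contains the queries made after $i\in[(j-2)D',jD')$ rounds by the left group if $j$ is odd, and by the right group if $j$ is even. Merge consecutive queries of the same group into one turn, allowing the first turn to be empty. The number of turns is at most

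$$\min\{S+1,\ 3R/D+2\}.\tag{15}$$

**Strategy.** The adversary chooses each new primal or dual direction orthogonal to all earlier directions and to all queries seen so far. The number of variables and queries is bounded in advance, so a fixed finite dimension suffices. Block $b$ is built as follows.

1. Create $\zeta^b$ and its dual variables. For $b=1$ this happens before the first query, and it determines $y^0$.
2. At the start of each following turn, create the next step of the current line. This step belongs to the group about to query. After a line of the path has ended at $U_j$, create the gate $V_j$ and the term $-\beta U_jV_j$ at the start of the next left turn.
3. Before answering a left query, evaluate the bundle $P$ at it. If $P\ne0$, make a defensive step with $f=P/\|P\|$.
4. Close the bundle once the path has $t$ gates beyond the root, or once $S_0$ left queries have been answered in this block. At that moment, finish any current line and its gate, and create the entire binary tree with its lines. Rule 3 then stops.
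5. Build the output line at one step per turn. At the start of the next left turn, create $s_b$ and its terms, and begin block $b+1$.

The gates are selected by Lemma 4, one block at a time. The lemma applies because the algorithm is deterministic. If the algorithm stops early, complete the construction with directions orthogonal to all queries and all outputs.

**Consistency.** We check that the final instance gives the answers already returned.

A defensive step creates a node whose value is zero at the current query. By (7), it makes $P$ vanish there. Later steps preserve this. While the bundle is open, $P$ thus vanishes at every answered left query.

The input of a new line step was created after the last query of that step's owner. The same is true of $U_j$ and $Z$ when their left terms are created. Thus each new quadratic term is homogeneous in functionals that vanish at all earlier queries of its owner. Its value and gradient vanish there.

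It remains to consider $\mathcal N_\ell$. Let $\mathcal E_b$ be the subspace on which $s_b,s_{b+1},\dots$ and $\zeta^{b+1},\zeta^{b+2},\dots$ vanish. The switches are flat near zero and $\Gamma'(0)=0$, so $\nabla\mathcal N$ maps $\mathcal E_b$ into itself. By uniqueness of the proximal point, $\nabla\mathcal N_\ell$ does too. Its earlier values and gradients therefore do not depend on directions chosen later.

### C.5 Completing the Proof

If the algorithm stops before $s_B$ is created, every output has $s_B=0$. By Lemma 7, no output is stationary. A successful algorithm must therefore complete all $B$ blocks. Each block uses at least $t\Lambda$ turns or at least $S_0$ samples. Hence

$$\text{number of turns}\ge Bt\Lambda/2\qquad\text{or}\qquad S\ge BS_0/2.\tag{16}$$

*Part (b).* Let $t_1$ be the least power of two with $t_1\ge C_2\theta^2/\omega$, and let $t_1=\infty$ if $\omega=0$.

- If $t_1\le c_2\theta K$, take $t=t_1$ and $B=\lfloor c_2\theta K/t\rfloor$.
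- Otherwise use the quadratic version, with $t$ the largest power of two not exceeding $c_2\theta K$.

In both cases (14) holds, and

$$t\asymp\min\{\theta K,\theta^2/\omega\},\qquad tB\asymp\theta K,\qquad B\asymp1+\omega K/\theta .$$

For small $c_0$ we have $t\le c_1\sqrt k$, as Lemma 4 requires. Now $DBt\Lambda\asymp R_\theta$. Since $t\le k$, we also have $BS_0\gtrsim S_\theta/\log^2(4k)$. The claim follows from (15) and (16).

*Part (a).* Use the construction with no constrained coordinates, no bundle and $t=1$. The tree consists of the root alone, which is its only leaf. Lemmas 5–7 remain valid, and every block needs $\Lambda$ turns for its output line.

If $c_2K\sqrt{\omega/C_2}\ge1$, take $\theta=\sqrt{\omega/C_2}$ and $B=\lfloor c_2\theta K\rfloor$. Otherwise use the quadratic version with $\theta=1/(c_2K)$. In both cases (14) holds and $\theta\asymp\theta_0$. At least $B\Lambda\asymp R_{\theta_0}/D$ turns are needed, and (15) completes the proof. ∎
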